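# Strong Converses for Uniform Common Randomness from Ergodic Sources under Relative Weak Mixing or Vanishing-Rate Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob observe a finite-alphabet stationary ergodic source, and Alice can talk to Bob over an arbitrary single-user channel. They want a nearly uniform random variable on which they disagree with probability at most $\epsilon$. For i.i.d. sources, the known bounds on this $\epsilon$-uniform common randomness capacity depend on $\epsilon$ only through the channel. This can fail for ergodic sources. We prove that it remains true, with a multi-letter source function, if the source is weakly mixing relative to Alice's observation. We then prove that it holds for every stationary ergodic source once Bob may return a vanishing fraction of his symbols. The source function is then obtained by giving Alice the relative Pinsker factor, and the same upper bound covers any advice of vanishing rate computed from both observations. Our lower bounds require the Verdú–Han lower bound on the $\epsilon$-transmission capacity to be positive. Over discrete memoryless channels of positive capacity, both results give exact capacities that do not depend on $\epsilon$. Erasure sources show that the weak mixing hypothesis cannot be dropped, and that vanishing-rate feedback can strictly increase the capacity.

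## I. Introduction

In common randomness (CR) generation, two terminals turn correlated observations and limited communication into a shared random variable [1]. The result is used in identification, key agreement and coding against jamming. A recent survey is [2].

Ahlswede and Csiszár [1] found the CR capacity of an i.i.d. source with one-way communication. Ezzine, Wiese, Deppe and Boche extended the formula to uniform common randomness (UCR) over arbitrary channels [3]. In [4] they allowed a fixed disagreement probability $\epsilon$. Their bounds evaluate one function of the source at the Verdú–Han bounds [5] on the $\epsilon$-transmission capacity. All dependence on $\epsilon$ thus comes from the channel.

We ask whether this is so because the source is memoryless, or merely because it is ergodic. Ergodicity suffices for the strong converse in lossy source coding [6]. Here it does not. Let Alice observe fair bits, of which Bob sees either the even or the odd positions, each with probability $1/2$. This source is ergodic. By guessing the parity, Alice attains rate $1/2$ with $\epsilon=1/2$ and no communication. For small $\epsilon$, a memoryless channel of capacity $C$ yields at most about $2C$.

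Our first result is that the source contributes no dependence on $\epsilon$ if it is weakly mixing relative to Alice's observation, in the sense of Furstenberg [7]. No mixing rate is needed, and Alice's process may be any ergodic process. Our second result covers all stationary ergodic sources. If Bob first returns $o(n)$ of his $n$ symbols, the source again contributes no dependence on $\epsilon$. Over a discrete memoryless channel (DMC) of positive capacity, these raw samples are as useful as any $o(n)$ bits from a genie who sees both sequences.

The strong converses that we know for CR generation assume i.i.d. sources. They use the blowing-up lemma [8], smoothed Brascamp–Lieb inequalities [9], or a change of measure [10]. Compound sources with vanishing error are treated in [11]. Our sources need not have the blowing-up property, since even its approximate form characterizes the stationary codings of i.i.d. processes [12].

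Our converse starts with the change of measure of Tyagi and Watanabe [10], as does [4]. For a source with memory, this produces an auxiliary variable that depends on Alice's whole sequence but is charged only for its information about one block. The main new step, Lemma 3, shows that such variables do no better than actual codes. It combines an extremal choice of the variable with conditioning on randomly chosen blocks, a device from [13], [14]. It also uses the logarithmic-loss view of equivocation [15].

*Outline:* Section II gives the model and the results. Sections III and IV prove the lower and upper bounds. Section V treats erasure sources, and Section VI concludes. Three auxiliary lemmas are in the appendix.

*Notation:* All source and channel alphabets are finite, and $\log$ has base 2. We write $X_i^j=(X_i,\dots,X_j)$ and $X^n=X_1^n$. Entropy rates are $h_X,h_Y,h_{XY}$, and $h_{Y|X}=h_{XY}-h_X$. Entropy under a measure $Q$ is $H_Q$. All $\sigma$-fields are taken modulo null sets.

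## II. System Model, Definitions and Main Results

### A. System Model

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be stationary and ergodic, defined on its sequence space with shift $\tau$. Terminal $A$ observes $X^n$ and Terminal $B$ observes $Y^n$. The channel from $A$ to $B$ is an arbitrary sequence $\mathbf W=\{W_n:\mathcal T^n\to\mathcal Z^n\}_{n\ge1}$.

**Definition 1.** A protocol of block-length $n$ consists of a function $J=J(X^n,Y^n)$ with alphabet $\mathcal J$, called the *advice*, and functions
$$K=\Phi(X^n,J),\qquad T^n=\Lambda(X^n,J),\qquad L=\Psi(Y^n,Z^n,J).$$
Here $Z^n$ is the channel output for the input $T^n$, and $K,L$ have alphabet $\mathcal K$. If $J$ depends only on $Y^n$, we call it *feedback*. A constant $J$ gives the protocols of [4].

We use two shift-invariant $\sigma$-fields:
$$\mathcal F_X=\sigma(X_i:i\in\mathbb Z),\qquad \Pi=\bigcap_{k\ge1}\sigma\big(\mathcal F_X,\,Y_{-\infty}^{-k}\big).$$
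The second is the Pinsker factor relative to $X$.

**Definition 2.** The source is *relatively weakly mixing* if, for every $m$ and $y\in\mathcal Y^m$, the function $f=\mathbf 1[Y^m=y]-\mathbb P[Y^m=y|\mathcal F_X]$ satisfies
$$\frac1n\sum_{i=0}^{n-1}\mathbb E\,\big|\mathbb E[f\cdot(f\circ\tau^i)\,|\,\mathcal F_X]\big|\longrightarrow0. \tag{1}$$

For example, (1) holds if $X$ is ergodic and $Y$ is a stationary coding of $X$ and an independent weakly mixing process $D$. Indeed, weak mixing gives (1) for finite sums $\sum_j g_j(X)\varphi_j(D)$ with bounded factors and $\mathbb E\varphi_j=0$. Such sums approximate $f$ in $L^2$.

### B. Achievable Rate and Capacity

**Definition 3.** Let $0<\epsilon<1$. A rate $H$ is achievable if there is a constant $c$ such that, for all $\beta,\delta>0$ and all large $n$, some protocol satisfies
$$\mathbb P[K\ne L]\le\epsilon,\qquad \log|\mathcal K|\le cn,\qquad \log|\mathcal J|\le\delta n,$$
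$$H(K)\ge\log|\mathcal K|-\beta n,\qquad H(K)>n(H-\delta).$$
The largest achievable rate is $C_{\epsilon,UCR}$ for constant $J$, $C^{\rm fb}_{\epsilon,UCR}$ for feedback, and $C^{\rm adv}_{\epsilon,UCR}$ for arbitrary advice.

Clearly $C_{\epsilon,UCR}\le C^{\rm fb}_{\epsilon,UCR}\le C^{\rm adv}_{\epsilon,UCR}$. For an input process $\mathbf T=\{T^n\}$, let $i(t^n;z^n)=\log\frac{W_n(z^n|t^n)}{P_{Z^n}(z^n)}$ and
$$F_{\mathbf T}(R)=\limsup_{n\to\infty}\mathbb P[i(T^n;Z^n)\le nR].$$
Put
$$l(\epsilon)=\sup_{\mathbf T}\sup\{R:F_{\mathbf T}(R)<\epsilon\},\qquad u(\epsilon)=\sup_{\mathbf T}\sup\{R:F_{\mathbf T}(R)\le\epsilon\}.$$

**Theorem 1** ([5]; see also [4]). *The $\epsilon$-transmission capacity of $\mathbf W$ under maximal error lies between $l(\epsilon)$ and $u(\epsilon)$. These agree for all but countably many $\epsilon$.*

For a DMC of capacity $C$, we have $l(\epsilon)=u(\epsilon)=C$ for all $\epsilon$.

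### C. Main Results

For $\mathcal F\in\{\mathcal F_X,\Pi\}$ and $a,R\ge0$, define
$$G_{\mathcal F}(a)=\inf\Big\{\tfrac1mH(Y^m|U):\ m\ge1,\ U\text{ finite-valued and }\mathcal F\text{-measurable},\ H(U)\le ma\Big\},$$
$$\Gamma_{\mathcal F}(R)=\max\big\{a\in[0,h_X]:\ a-h_Y+G_{\mathcal F}(a)\le R\big\}.$$
We write $G_X$ and $\Gamma_X$ when $\mathcal F=\mathcal F_X$. For an i.i.d. source, $G_X(a)$ is the minimum of $H(Y|U)$ over Markov chains $U-X-Y$ with $I(U;X)\le a$ [16], [17]. Then $\Gamma_X(R)$ is the function of [1], [4], namely the maximum of $I(U;X)$ subject to $I(U;X)-I(U;Y)\le R$.

**Theorem 2.** *For every stationary ergodic source and every channel with $l(\epsilon)>0$,*
$$C_{\epsilon,UCR}\ge\Gamma_X(l(\epsilon)).$$
*If the source is relatively weakly mixing, then for every channel*
$$C_{\epsilon,UCR}\le\Gamma_X(u(\epsilon)).$$

**Theorem 3.** *For every stationary ergodic source and every channel,*
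$$C^{\rm adv}_{\epsilon,UCR}\le\Gamma_\Pi(u(\epsilon)).$$
*If $l(\epsilon)>0$, then*
$$C^{\rm fb}_{\epsilon,UCR}\ge\Gamma_\Pi(l(\epsilon)).$$
*For the lower bound it suffices that $B$ returns its symbols at $o(n)$ positions fixed in advance.*

Over a DMC of capacity $C>0$, these are strong converses. For all $\epsilon$, relatively weakly mixing sources have $C_{\epsilon,UCR}=\Gamma_X(C)$, and all stationary ergodic sources have
$$C^{\rm fb}_{\epsilon,UCR}=C^{\rm adv}_{\epsilon,UCR}=\Gamma_\Pi(C).$$

Now let $D$ be a finite-alphabet stationary ergodic process, with tail $\bigcap_k\sigma(D_{-\infty}^{-k})$. An *erasure source driven by $D$* is defined as follows. The $X_i$ are i.i.d. fair bits independent of $D$. For some $k$, $S_i\in\{0,1\}$ is a fixed function of $D_{i-k}^i$, with $p=\mathbb P[S_0=1]\in(0,1)$. Finally, $Y_i=(D_i,S_i,S_iX_i)$. These sources are ergodic.

**Theorem 4.** *Consider all erasure sources driven by $D$ and all DMCs of capacity $C>0$.*

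1. *$C_{\epsilon,UCR}$ is independent of $\epsilon$ for all of them if and only if $D$ is weakly mixing. In that case $C_{\epsilon,UCR}=\min\{1,C/(1-p)\}$.*
2. *$C^{\rm fb}_{\epsilon,UCR}=C_{\epsilon,UCR}$ for all of them and all $\epsilon$ if and only if $D$ has a trivial tail.*
3. *If $D$ has zero entropy rate, then $C^{\rm fb}_{\epsilon,UCR}=\min\{1,p+C\}$.*

Suppose that $D$ is weakly mixing with zero entropy rate, as is Chacon's process [18], and that $C<1-p$. Then the strong converse holds both with and without feedback. Yet feedback of vanishing rate raises the capacity from $C/(1-p)$ to $p+C$.

Besides the ergodic and martingale theorems, the proofs use four known facts.

* **(F1)** *Shannon–McMillan theorem* [19]. For a finite-alphabet stationary ergodic process, $-\frac1n\log P_{X^n}(X^n)\to h_X$ in $L^1$.
* **(F2)** *Pinsker's formula* [19]. $h_{Y|X}=H(Y_1|\mathcal F_X,Y_{-\infty}^0)$.
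* **(F3)** *Strong functional representation* [20]. For finite-valued $(\Xi,V)$ with $I=I(\Xi;V)$, there are a seed $\Sigma$ independent of $\Xi$ and a function $\psi$ such that $(\Xi,\psi(\Xi,\Sigma))$ has the law of $(\Xi,V)$ and $H(\psi(\Xi,\Sigma)|\Sigma)\le I+\log(I+1)+4$.
* **(F4)** *Continuity of conditional entropy* [21]. If two laws of $(M,V)$ are within $\theta\le\frac12$ in $\ell^1$, their values of $H(M|V)$ differ by at most $4\theta\log|\mathcal M|+2h_2(\theta)$, whatever the alphabet of $V$. Here $h_2$ is the binary entropy.

## III. Proof of the Lower Bounds in Theorems 2 and 3

Take $\mathcal F=\mathcal F_X$ for Theorem 2 and $\mathcal F=\Pi$ for Theorem 3. We first show that $A$ can estimate any finite-valued $\mathcal F$-measurable process.

**Lemma 1.** *Let $U$ be finite-valued and $\mathcal F$-measurable, let $U_i=U\circ\tau^i$, and let $\eta>0$. Terminal $A$ can compute a sequence $\hat U_0^{n-1}$ that, with probability tending to one, differs from $U_0^{n-1}$ in at most $\eta n$ positions. For $\mathcal F=\mathcal F_X$ it uses only $X^n$. For $\mathcal F=\Pi$ it also uses the symbols of $Y^n$ at $o(n)$ fixed positions.*

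*Proof.* Choose a function $U'$ of a finite window of the source with $\mathbb P[U'\ne U]<\eta/4$. If $\mathcal F=\mathcal F_X$, let it depend on $X$ only. Put $U'_i=U'\circ\tau^i$ if the shifted window lies in $\{1,\dots,n\}$, and let $U_i'$ be constant otherwise. Write $d$ for the normalized Hamming distance between sequences of length $n$. By the ergodic theorem, $d(U',U)\le\eta/4$ with probability tending to one. This settles the case $\mathcal F=\mathcal F_X$.

Let $\mathcal F=\Pi$. By Lemma 5,
$$\theta_n=\tfrac1n\big(H(U_0^{n-1}|X^n)+1\big)\to0.$$
By Markov's inequality, with probability at least $1-\sqrt{\theta_n}$ the sequence $U_0^{n-1}$ lies in a list of at most $2^{n\sqrt{\theta_n}}$ sequences determined by $X^n$.

Draw $M=\lceil n\theta_n^{1/4}\rceil=o(n)$ positions independently and uniformly. Terminal $B$ returns its symbols in the corresponding windows, so that $A$ learns $U_i'$ at these positions. Terminal $A$ outputs a list member with the fewest disagreements on this sample.

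By Hoeffding's inequality, the sampled disagreement frequency of every list member is within $\eta/4$ of its distance from $U'$, except with probability at most
$$2\cdot2^{n\sqrt{\theta_n}}\exp(-M\eta^2/8)\to0.$$
Outside the exceptional events, $d(\hat U,U')\le3\eta/4$ and hence $d(\hat U,U)\le\eta$. Some fixed choice of positions does at least as well as the random one. ∎

Let $0<H<\Gamma_{\mathcal F}(l(\epsilon))$. Then $H<h_X$. Since $l(\epsilon)>0$, Lemma 4 gives $H-h_Y+G_{\mathcal F}(H)<l(\epsilon)$. By continuity, there is $\delta\in(0,H/2)$ such that, with $b=G_{\mathcal F}(H-2\delta)$,
$$R:=H-h_Y+b+5\delta<l(\epsilon).$$
By the definition of $G_{\mathcal F}$, there are $m$, a finite-valued $\mathcal F$-measurable $U$, and strictly positive distributions $q_0(u)$ and $q_1(y^m|u)$ with
$$\mathbb E[-\log q_0(U)]<m(H-\delta),\qquad \mathbb E[-\log q_1(Y^m|U)]<m(b+\delta). \tag{2}$$

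*Blocks.* The shift $\tau^m$ need not be ergodic, so we cycle through all offsets, as in [22, Sec. 9.8]. Let $N=\lfloor(n-m)/m^2\rfloor$ and
$$\mathcal I=\{j(Nm+1)+tm:\ 0\le j<m,\ 0\le t<N\}.$$
The blocks $\{i+1,\dots,i+m\}$, $i\in\mathcal I$, are disjoint and miss at most $m^2+m$ positions of $\{1,\dots,n\}$.

For bounded $f$, the average of $f\circ\tau^i$ over $\mathcal I$ tends to $\mathbb Ef$ in $L^1$. Indeed, for fixed $j$ the average over $t$ tends to $f^*\circ\tau^j$, where $f^*$ is the projection of $f$ on the $\tau^m$-invariant functions. The average of these limits over $j$ is $\tau$-invariant, so it equals $\mathbb Ef$.

Apply this to the two functions in (2), and use Lemma 1 with $\eta$ small enough. With probability tending to one, the word $\mathbf u=(\hat U_i)_{i\in\mathcal I}$ satisfies
$$\prod_{i\in\mathcal I}q_0(u_i)\ge2^{-n(H-\delta)},\qquad \prod_{i\in\mathcal I}q_1(Y_{i+1}^{i+m}|u_i)\ge2^{-n(b+\delta)}. \tag{3}$$

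At most $2^{n(H-\delta)}$ words satisfy the first inequality. For each of them, let $\mathcal B(\mathbf u)$ be the set of $y^n$ that satisfy the second inequality and $P_{Y^n}(y^n)\le2^{-n(h_Y-\delta)}$. This set has at most $2^{n(b+\delta)}|\mathcal Y|^{m^2+m}$ elements. For large $n$, therefore,
$$P_{Y^n}(\mathcal B(\mathbf u))\le2^{n(b-h_Y+3\delta)}. \tag{4}$$

*The variable $K$.* Consider the values of $(X^n,J)$ for which $P_{X^n}(x^n)\le2^{-nH}$ and the first inequality in (3) holds. Their total probability tends to one, by (F1) and $H<h_X$. For each word $\mathbf u$, group the values that produce it greedily into cells with probabilities in $[2^{-nH},2^{1-nH})$. Less than $2^{-nH}$ is left over per word, and hence at most $2^{-n\delta}$ in total.

Let $K$ be the cell containing $(X^n,J)$, or a default symbol if there is none. Then
$$|\mathcal K|\le2^{nH}+1,\qquad H(K)\ge(1-o(1))(nH-1).$$
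The cardinality, uniformity and rate conditions follow.

*Agreement.* Terminal $B$ lists the cells whose word $\mathbf u$ satisfies $Y^n\in\mathcal B(\mathbf u)$. By (3) and (F1), the list contains $K$ with probability tending to one. By (4), its expected size is at most $2^{n(R-2\delta)}$.

Assign the values of $K$ independently and uniformly to $\lceil2^{n(R-\delta)}\rceil$ bins. Another list member shares the bin of $K$ with probability at most $2^{-n\delta}$. Fix an assignment for which this bound holds.

Since $R<l(\epsilon)$, some input process has $F_{\mathbf T}(R)<\epsilon$. Hence $R\le l(\epsilon')$ for some $\epsilon'<\epsilon$. By Theorem 1, the bin index can be sent with maximal error at most $\epsilon'$. Terminal $B$ outputs the list member in the decoded bin if it is unique. Thus $\mathbb P[K\ne L]\le\epsilon'+o(1)$, and $H$ is achievable. ∎

## IV. Proof of the Upper Bounds in Theorems 2 and 3

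We treat two cases together.

* **Case I:** $\mathcal F=\mathcal F_X$, the source is relatively weakly mixing, and $J$ is constant.
* **Case II:** $\mathcal F=\Pi$, and $J$ is arbitrary with $\log|\mathcal J|=o(n)$.

Let $H\ge0$ be achievable. Letting $\beta,\delta\to0$ slowly in Definition 3, we obtain protocols with $\mathbb P[K\ne L]\le\epsilon$, $\log|\mathcal J|=o(n)$ and
$$H(K)=\log|\mathcal K|-o(n),\qquad nH-o(n)\le\log|\mathcal K|\le cn. \tag{5}$$
Let $\mathbf T$ be their input process. Fix $\gamma>0$, write $u=u(\epsilon)$, and define
$$\mathcal A=\big\{P_{K|Y^nJ}(K|Y^n,J)\ge2^{-n(u+2\gamma)}\big\}.$$

If $\mathcal A$ fails and $i(T^n;Z^n)\le n(u+\gamma)$, then
$$W_n(Z^n|T^n)\le2^{-n\gamma}\,\frac{P_{Z^n}(Z^n)}{P_{K|Y^nJ}(K|Y^n,J)}.$$
For each $(y^n,j,z^n)$, only one value of $K$ agrees with $L$. Therefore
$$\mathbb P\big[K=L,\ i(T^n;Z^n)\le n(u+\gamma),\ \mathcal A^c\big]\le2^{-n\gamma}\sum_{y^n,j,z^n}P_{Y^nJ}(y^n,j)P_{Z^n}(z^n)=2^{-n\gamma}.$$

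By the definition of $u$, we have $F_{\mathbf T}(u+\gamma)>\epsilon$. Hence there is $\kappa>0$ with $\mathbb P[\mathcal A]\ge\kappa$ for infinitely many $n$. We restrict to a sequence of such $n$ along which $\frac1n\log|\mathcal K|$ converges to some $a\ge H$.

Following [10], put $Q=\mathbb P[\,\cdot\,|\mathcal A]$, so that $Q\le\mathbb P/\kappa$. Every finite-valued $M$ satisfies
$$0\le\mathbb E_Q[-\log P_M(M)]-H_Q(M)\le\log(1/\kappa), \tag{6}$$
because the middle expression is $D(Q_M\|P_M)$. With (F1), this gives
$$H_Q(X^n)=nh_X+o(n),\quad H_Q(Y^n)=nh_Y+o(n),\quad H_Q(Y^n|X^n)=nh_{Y|X}+o(n). \tag{7}$$

Let $\Delta=\log(|\mathcal K|P_K(K))$. By (5), $\mathbb E\Delta=o(n)$. Since $\mathbb P[\Delta<-t]\le2^{-t}$, also $\mathbb E|\Delta|=o(n)$. So (6) gives $H_Q(K)=na+o(n)$.

On $\mathcal A$, the variable $K$ takes at most $|\mathcal J|2^{n(u+2\gamma)}$ values for each value of $Y^n$. Using $H_Q(Y^n|K)=H_Q(Y^n)+H_Q(K|Y^n)-H_Q(K)$, we obtain
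$$H_Q(K)\le na+o(n),\qquad H_Q(Y^n|K)\le nb+o(n), \tag{8}$$
where $b=h_Y+u+2\gamma-a$.

**Claim 1.** *In Case I or II, suppose that along a sequence of block-lengths $K$ is a function of $(X^n,J)$, and $\mathcal A$ is an event determined by $(X^n,Y^n)$ with $\mathbb P[\mathcal A]\ge\kappa>0$. If (8) holds for numbers $a,b$, then $b\ge G_{\mathcal F}(a)$.*

We need two lemmas. For fixed $m$, let $\xi$ be the conditional distribution of $Y^m$ given $\mathcal F$. For $\delta>0$, let $\hat\xi$ be a finite-valued $\mathcal F$-measurable distribution on $\mathcal Y^m$ with $\|\xi-\hat\xi\|_1\le\delta$. Put
$$\eta_m=\tfrac1mH(Y^m|X^m)-h_{Y|X},$$
which tends to zero.

The first lemma says that $J$ and $\mathcal A$ do not bias a typical block of $Y$.

**Lemma 2.** *Let $J'=(J,\mathbf 1_{\mathcal A})$. For every fixed $m$,*
$$\frac1n\sum_{i=0}^{n-1}\mathbb E\,\big\|\mathbb P[Y_{i+1}^{i+m}=\cdot\,|\mathcal F,J']-\xi\circ\tau^i\big\|_1\to0.$$

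*Proof.* In Case I, fix $y$ and let $f_i=f\circ\tau^i$, with $f$ as in Definition 2. The variable $J'$ has two values $j$. There are $\mathcal F_X$-measurable signs $s_{ij}$ such that
$$\sum_i\mathbb E\big|\mathbb E[f_i|\mathcal F_X,J']\big|=\sum_j\mathbb E\Big[\mathbf 1[J'=j]\sum_is_{ij}f_i\Big]\le\sum_j\Big\|\sum_is_{ij}f_i\Big\|_{L^2}.$$
Each squared norm is at most $\sum_{i,i'}\mathbb E|\mathbb E[f_if_{i'}|\mathcal F_X]|$, which is $o(n^2)$ by (1). Now sum over $y$.

In Case II, fix $k\ge m$. Let $B_1,B_2,\dots$ be the blocks $Y_{i+1}^{i+m}$ with $i$ in one residue class modulo $k$, in increasing order. Then
$$I(J';B_t|\Pi)\le I(J';B_t|B^{t-1},\Pi)+I(B^{t-1};B_t|\Pi).$$
The first terms sum to at most $H(J')$. Each second term is at most
$$\zeta_k=H(Y^m|\Pi)-H(Y^m|\mathcal F_X,Y_{-\infty}^{m-k}),$$
and $\zeta_k\to0$ by reverse martingale convergence. Summing over the residue classes gives
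$$\frac1n\sum_iI(J';Y_{i+1}^{i+m}|\Pi)\le\frac{kH(J')}n+\zeta_k.$$
Let $n\to\infty$ and then $k\to\infty$, and apply Pinsker's and Jensen's inequalities. ∎

Call a finite-valued $V$, defined on an extension of the probability space, an *auxiliary variable* if it is conditionally independent of the source given $\mathcal F$. Let $\mathcal P_n$ be the set of pairs
$$\big(\tfrac1nH(X^n|V),\ \tfrac1nH(Y^n|V)\big)$$
over all auxiliary variables. Let $\mathcal P$ be the set of limits of points of $\mathcal P_n$ along subsequences $n\to\infty$. It is nonempty and compact.

An auxiliary variable may carry arbitrarily much information about $\mathcal F$ beyond its information about $X^n$. The next lemma shows that this brings no advantage.

**Lemma 3.** *For every $(\alpha,\beta)\in\mathcal P$ and $\lambda>0$,*
$$h_X-\alpha+\lambda\beta\ \ge\ G^*(\lambda):=\inf_{n,U}\tfrac1n\big[H(U)+\lambda H(Y^n|U)\big],$$
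*where $U$ ranges over the finite-valued $\mathcal F$-measurable variables.*

*Proof.* Among the minimizers of $\lambda\beta-\alpha$ on $\mathcal P$, let $(\alpha^*,\beta^*)$ have the smallest first coordinate. It suffices to treat this point. Let the auxiliary variables $V_n$ attain it along a subsequence.

*Step 1: revealing blocks in random order.* Fix $m$ and let $N=\lfloor n/m\rfloor$. Write $X_{(j)},Y_{(j)}$ for the $j$-th blocks of length $m$. Let $\pi$ be an independent uniform permutation of $\{1,\dots,N\}$, and put
$$V_{n,t}=\big(V_n,\pi,X_{(\pi(1))},\dots,X_{(\pi(t))}\big).$$
For $s\in(0,1)$ and $t=\lfloor sN\rfloor$, define
$$\alpha_{n,m}(s)=\tfrac1mH(X_{(\pi(t+1))}|V_{n,t}),\qquad \beta_{n,m}(s)=\tfrac1mH(Y_{(\pi(t+1))}|V_{n,t}).$$

Both functions are non-increasing in $s$, since $\pi$ is uniform and conditioning reduces entropy. Each pair $(\alpha_{n,m}(s),\beta_{n,m}(s))$ lies in $\mathcal P_m$. To see this, shift the source so that block $\pi(t+1)$ comes first. The shifted source has the original law and is independent of $\pi$. Since $\mathcal F$ is shift-invariant and contains $\mathcal F_X$, the variable $V_{n,t}$ is an auxiliary variable for it.

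By Lemma 5,
$$H(Y^{Nm}|X^{Nm},V_n)\ge H(Y^{Nm}|\mathcal F)\ge Nm\,h_{Y|X}.$$
Apply Lemma 6 to $(V_n,\pi)$ and the permuted blocks. As $n\to\infty$, it gives
$$\int_0^1\alpha_{n,m}=\alpha^*+o(1),\qquad \int_0^1\beta_{n,m}\le\beta^*+\eta_m+o(1).$$

*Step 2: using extremality.* The functions are monotone and uniformly bounded. By Helly's selection theorem, we can take pointwise limits along subsequences, first in $n$ for each $m$ and then in $m$. The limits satisfy
$$(\alpha_\infty(s),\beta_\infty(s))\in\mathcal P\ \text{ for all } s,\qquad \int_0^1\alpha_\infty=\alpha^*,\qquad \int_0^1\beta_\infty\le\beta^*.$$

The function $\lambda\beta_\infty-\alpha_\infty$ is everywhere at least $\lambda\beta^*-\alpha^*$, and its integral is at most this number. Hence it equals this number almost everywhere. The choice of $\alpha^*$ then gives $\alpha_\infty\ge\alpha^*$ almost everywhere. Comparing integrals, we find $\alpha_\infty=\alpha^*$ and $\beta_\infty=\beta^*$ almost everywhere.

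Fix $\delta>0$ and choose $s<\delta$ with $\beta_\infty(s)=\beta^*$. There is a fixed $m\ge1/\delta$ such that $\beta_{n,m}(s)\le\beta^*+\delta$ for arbitrarily large $n$ in our subsequence. Put $V=V_{n,\lfloor sN\rfloor}$. At most $\delta N$ blocks have been revealed, and the unrevealed ones play symmetric roles. Hence, for large such $n$,
$$I(V;X^n)\le n\big(h_X-\alpha^*+O(\delta)\big),\qquad \sum_{j=1}^NH(Y_{(j)}|V)\le n\big(\beta^*+O(\delta)\big). \tag{9}$$
Here and below, the implied constants depend only on $\lambda$ and the alphabets. The point of (9) is that $V$ predicts the blocks of $Y$ separately, at a block-length that does not grow with $n$.

*Step 3: compressing $V$.* Define the loss
$$\ell_j(v,y)=-\log\Big(\tfrac12P_{Y_{(j)}|V}(y|v)+\tfrac12|\mathcal Y|^{-m}\Big)\in[0,\ m\log|\mathcal Y|+1].$$
By (9) and $N\le\delta n$, we have $\sum_j\mathbb E\,\ell_j(V,Y_{(j)})\le n(\beta^*+O(\delta))$.

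Let $\hat\xi_j=\hat\xi\circ\tau^{(j-1)m}$ and $\Xi=(\hat\xi_j)_{j\le N}$. For any auxiliary variable $V'$ with the same alphabet as $V$, conditioning on $(\mathcal F,V')$ gives
$$\Big|\sum_j\mathbb E\,\ell_j(V',Y_{(j)})-\sum_j\mathbb E\sum_y\hat\xi_j(y)\,\ell_j(V',y)\Big|\le O(\delta)n. \tag{10}$$
The second sum depends only on the law of $(\Xi,V')$. By Lemma 5 and (9),
$$I(V;\Xi)\le I(V;X^n)+H(\Xi|X^n)\le n\big(h_X-\alpha^*+O(\delta)\big).$$

Apply (F3) with a seed $\Sigma$ independent of the source, and put $V'=\psi(\Xi,\Sigma)$. Using (10) for both $V$ and $V'$, we get
$$H(V'|\Sigma)+\lambda\sum_j\mathbb E\,\ell_j(V',Y_{(j)})\le n\big(h_X-\alpha^*+\lambda\beta^*+O(\delta)\big).$$
The same bound holds for some fixed value of the seed. For that value, $V'$ becomes an $\mathcal F$-measurable variable $U$. Gibbs' inequality gives
$$H(Y^n|U)\le\sum_j\mathbb E\,\ell_j(U,Y_{(j)})+m\log|\mathcal Y|.$$
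Let $n\to\infty$ and then $\delta\to0$. ∎

**Proof of Claim 1.** Fix $m$ and $\delta\in(0,1/8)$, and let $N=\lfloor n/m\rfloor-1$. Work under $Q$. Let $\nu$ be independent and uniform on $\{0,\dots,Nm-1\}$, and let $r=\nu\bmod m$. Define
$$\tilde V=(\nu,K,J,X_{r+1}^{\nu}),\qquad \tilde X=X_{\nu+1}^{\nu+m},\qquad \tilde Y=Y_{\nu+1}^{\nu+m},\qquad \tilde\xi=\hat\xi\circ\tau^\nu.$$
By the $L^1$ ergodic theorem and $Q\le\mathbb P/\kappa$, the law of $(\tilde X,\tilde Y,\tilde\xi)$ converges to the $\mathbb P$-law of $(X^m,Y^m,\hat\xi)$.

Since $K$ is a function of $(X^n,J)$, (7) and (8) give
$$H_Q(X^n|K,J)\ge n(h_X-a)-o(n),\qquad H_Q(Y^n|X^n,K,J)\ge nh_{Y|X}-o(n).$$
For each offset $r$, the $N$ consecutive blocks starting at position $r+1$ miss at most $2m$ positions. Apply Lemma 6 to $(K,J)$ and these blocks, divide by $N$, and average over $r$. Using (8) and $H_Q(\tilde Y|\tilde X,\nu)\le H_Q(\tilde Y|\tilde X)\to H(Y^m|X^m)$, we obtain
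$$H_Q(\tilde X|\tilde V)\ge m(h_X-a)-o(1),\qquad H_Q(\tilde Y|\tilde V)\le m(b+\eta_m)+o(1). \tag{11}$$

Given $\nu$, the triple $(\tilde V,\tilde X,\tilde\xi)$ is measurable with respect to $(\mathcal F,J)$. On $\mathcal A$, conditioning $Q$ on $(\mathcal F,J)$ is the same as conditioning $\mathbb P$ on $(\mathcal F,J')$. By Lemma 2 and $Q\le\mathbb P/\kappa$, the conditional law of $\tilde Y$ given $(\tilde V,\tilde X,\tilde\xi)$ is therefore within $\delta+o(1)$ of $\tilde\xi$ in mean $\ell^1$ distance.

Under $\mathbb P$, generate $V$ by passing $(X^m,\hat\xi)$ through the kernel $Q_{\tilde V|\tilde X\tilde\xi}$, chosen arbitrarily where it is undefined. This is an auxiliary variable. The conditional law of $Y^m$ given $(V,X^m,\hat\xi)$ is within $\delta$ of $\hat\xi$. Hence the laws of $(V,X^m,Y^m)$ and $(\tilde V,\tilde X,\tilde Y)$ are within $2\delta+o(1)$ in $\ell^1$.

Apply (F4) to (11), and let $n\to\infty$ and then $\delta\to0$. The closure of $\mathcal P_m$ contains a point with $\alpha\ge h_X-a$ and $\beta\le b+\eta_m$. Letting $m\to\infty$ gives a point of $\mathcal P$ with $\alpha\ge h_X-a$ and $\beta\le b$. By Lemma 3, $a+\lambda b\ge G^*(\lambda)$ for every $\lambda>0$. Lemma 4 now gives $b\ge G_{\mathcal F}(a)$. ∎

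We return to the protocols. Since $H_Q(K)\le H_Q(X^n)+\log|\mathcal J|$, we have $H\le a\le h_X$. Claim 1 and the monotonicity in Lemma 4 yield
$$H-h_Y+G_{\mathcal F}(H)\le a-h_Y+G_{\mathcal F}(a)\le u(\epsilon)+2\gamma.$$
As $\gamma>0$ is arbitrary, $H\le\Gamma_{\mathcal F}(u(\epsilon))$. ∎

*Remark.* For relatively weakly mixing sources, Claim 1 is also a strong converse for source coding with a helper [16], [17]. Suppose that $Y^n$ is recovered, with probability bounded away from zero, from a rate-$a$ description of $X^n$ and a rate-$b$ description of $Y^n$. Taking $\mathcal A$ to be the event of correct decoding gives $b\ge G_X(a)$.

## V. Proof of Theorem 4

For an erasure source, $H(Y^m)=H(D^m,S^m)+pm$ and $h_Y=h_D+p$. Let $U$ be finite-valued and $\mathcal F_X$-measurable. Since $(U,X)$ is independent of $D$, the chain rule gives
$$H(Y^m|U)\ge H(D^m,S^m)+p\sum_{i=1}^mH(X_i|U,X^{i-1})\ge H(Y^m)-pH(U). \tag{12}$$
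Equality holds when $U$ consists of some of the bits $X_1,\dots,X_m$. Hence
$$h_Y-G_X(a)=pa\quad(0\le a\le1),\qquad \Gamma_X(C)=\min\{1,C/(1-p)\}.$$

For a protocol without advice over a DMC, (12) and Fano's inequality give
$$(1-p)H(K)\le H(K|Y^n)\le nC+1+\epsilon\log|\mathcal K|.$$
By uniformity, it follows that
$$C_{\epsilon,UCR}\le\frac C{1-p-\epsilon}\qquad\text{for }\epsilon<1-p. \tag{13}$$

*Part 1.* If $D$ is weakly mixing, the source is relatively weakly mixing by the example after Definition 2, and Theorem 2 applies.

Otherwise the shift of $D$ has an eigenvalue $e^{\mathrm i\theta}\ne1$. Cylinder indicators span a dense subspace of $L^2$, so we can choose $S_0$ correlated with a corresponding eigenfunction. By the mean ergodic theorem,
$$\frac1n\sum_{j=1}^ne^{-\mathrm ij\theta}(S_j-p)$$
converges in $L^2$ to a nonzero random variable $\chi$. Choose $\phi$, $\kappa>0$ and $\gamma\in(0,\frac{1-p}2)$ such that $\mathbb P[\operatorname{Re}(e^{-\mathrm i\phi}\chi)>4\gamma]>\kappa$.

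Put $w_j=\frac12(1+\cos(j\theta+\phi))$. Then $\frac1n\sum_jw_j\to\frac12$ and, in $L^2$,
$$\frac1n\sum_{j=1}^nw_j(1-S_j)\to\frac{1-p}2-\frac12\operatorname{Re}(e^{-\mathrm i\phi}\chi).$$
Select each position $j$ independently with probability $w_j$. Replacing $w_j$ by the selection indicator changes both averages by $O(n^{-1/2})$ in $L^2$. So there are deterministic sets of $n/2+o(n)$ positions with the following property for large $n$: with probability at least $\kappa$, at most $n(\frac{1-p}2-2\gamma)$ of the positions are erased.

Let $K$ consist of the bits at these positions, and take a DMC of capacity $C=\frac{1-p}2-\gamma$. Random binning at rate $C-\gamma/2$, followed by channel coding, lets $B$ recover $K$ with probability at least $\kappa-o(1)$. Thus $C_{\epsilon,UCR}\ge\frac12$ for $\epsilon>1-\kappa$. By (13), $C_{\epsilon,UCR}<\frac12$ for $\epsilon<2\gamma$.

*Part 2.* Suppose that the tail of $D$ is trivial. We have $\Pi\subseteq\bigcap_k\sigma(\mathcal F_X,D_{-\infty}^{-k})$. This intersection equals $\mathcal F_X$, by independence and reverse martingale convergence applied to products of a function of $X$ and a function of $D$. The lower bound of Theorem 2 and the upper bound of Theorem 3 then coincide.

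For the converse, let $\mathcal E$ be a tail event of $D$, so that $\mathcal E\in\Pi$. Put $E_i=\mathbf 1_{\mathcal E}\circ\tau^i$ and $U=(E_i,E_iX_i)_{1\le i\le m}$. By independence and Lemma 5, $H(E^m)=H(E^m|X^m)=o(m)$. Hence
$$H(U)=m\,\mathbb P[\mathcal E]+o(m),\qquad H(Y^m|U)\le m\big(h_D+\mathbb P[S_0=1,\mathcal E^c]\big)+o(m).$$
By continuity of $G_\Pi$,
$$h_Y-G_\Pi(\mathbb P[\mathcal E])\ge\mathbb P[S_0=1,\mathcal E]. \tag{14}$$

If the tail is nontrivial, some cylinder event is not independent of it. We can therefore choose $S_0$ and $\mathcal E$ with $\mathbb P[S_0=1,\mathcal E]>p\,\mathbb P[\mathcal E]$. The concave function $h_Y-G_\Pi(a)$ is at least $pa$ on $[0,1]$, and by (14) it exceeds $pa$ at one interior point. So it exceeds $pa$ on all of $(0,1)$. This gives $\Gamma_\Pi(C)>C/(1-p)$ for $0<C<1-p$. By Theorem 3 and (13), feedback increases the capacity for small $\epsilon$.

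*Part 3.* A process of zero entropy rate is measurable with respect to its tail. We may thus take $\mathcal E=\{S_0=1\}$ in (14). Since $h_Y=p$, this gives $G_\Pi(a)=0$ for $a\ge p$. Hence $\Gamma_\Pi(C)=\min\{1,p+C\}$, and Theorem 3 applies. ∎

## VI. Conclusion

An ergodic source can make the UCR capacity depend on $\epsilon$ even over a memoryless channel. Over DMCs of positive capacity, relative weak mixing rules this out, and vanishing-rate feedback removes the dependence for every stationary ergodic source. Over arbitrary channels with $l(\epsilon)>0$, the corresponding bounds coincide for all but countably many $\epsilon$.

The formulas are multi-letter, and the proofs give no rate of convergence. We have not determined the capacity without feedback for general sources that are not relatively weakly mixing. When $l(\epsilon)>0$, it lies between $\Gamma_X(l(\epsilon))$ and $\Gamma_\Pi(u(\epsilon))$.

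## Appendix: Auxiliary Lemmas

**Lemma 4.** *The function $G_{\mathcal F}$ is non-increasing, convex and continuous on $[0,\infty)$. The function $a\mapsto a-h_Y+G_{\mathcal F}(a)$ is convex and non-decreasing, and it vanishes at $0$. If $a\ge0$ and $a+\lambda b\ge G^*(\lambda)$ for all $\lambda>0$, then $b\ge G_{\mathcal F}(a)$.*

*Proof.* Monotonicity is clear. Concatenating shifted copies of two pairs $(m,U)$ and using subadditivity of entropy gives convexity for rational weights. Convexity follows because the function is monotone and bounded. We have $G_{\mathcal F}(0)=h_Y$ and $G_{\mathcal F}(a)\ge h_Y-a$, which gives continuity at $0$. The second function is thus convex, nonnegative and zero at $0$, so it is non-decreasing.

The epigraph of $G_{\mathcal F}$ is closed and convex, and lies in the nonnegative quadrant. It is preserved when either coordinate is increased, and it contains every pair $(H(U)/m,H(Y^m|U)/m)$. If $(a,b)$ lay outside it, some linear form with nonnegative coefficients would be smaller at $(a,b)$ than its infimum on the epigraph. This remains true when both coefficients are increased slightly, which contradicts the hypothesis. ∎

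**Lemma 5.** *For $\mathcal F\in\{\mathcal F_X,\Pi\}$, we have $H(Y^n|\mathcal F)\ge nh_{Y|X}$. If $U$ is finite-valued and $\mathcal F$-measurable and $U_i=U\circ\tau^i$, then $H(U_0^{n-1}|X^n)=o(n)$.*

*Proof.* Since $\mathcal F\subseteq\sigma(\mathcal F_X,Y_{-\infty}^0)$, the first statement follows from (F2) and the chain rule. For the second,
$$H(U_0^{n-1}|X^n)\le I(U_0^{n-1};Y^n|X^n)+\sum_{i=0}^{n-1}H(U_i|X^n,Y^n).$$
The mutual information is at most $H(Y^n|X^n)-H(Y^n|\mathcal F)$, which is $o(n)$ by the first statement. The sum is $o(n)$ because $H(U|X_{-k}^k,Y_{-k}^k)\to0$ as $k\to\infty$. ∎

**Lemma 6.** *Let $V,A_1,\dots,A_N,B_1,\dots,B_N$ be finite-valued. Then $\sum_tH(A_t|V,A^{t-1})=H(A^N|V)$, and*
$$\sum_tH(B_t|V,A^{t-1})\le H(B^N|V)+\sum_tH(B_t|A_t)-H(B^N|A^N,V).$$

*Proof.* The identity is the chain rule. For the inequality, note that
$$H(B_t|V,A^{t-1})-H(B_t|A_t)\le I(A_t;B_t|V,A^{t-1})\le I(A_t;B^N|V,A^{t-1}).$$
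The right-hand sides sum to $I(A^N;B^N|V)=H(B^N|V)-H(B^N|A^N,V)$. ∎
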